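# Fitting Mixtures of Isotonic Regressions Exactly through Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting $K$ isotonic functions to unlabelled data, each observation being charged to the function that fits it best. For linear functions this problem is NP-hard already with $K=2$. We show that for isotonic functions the global least-squares optimum can be computed exactly in polynomial time, for every partial order and with $K$ part of the input. For non-convex unimodal losses, we give a tight convex relaxation and, for covariates in fixed dimension, an approximation scheme whose running time is almost linear and independent of $K$. Finally, we show that the problem with two components becomes NP-hard if any non-submodular polyhedral constraint or quadratic penalty is allowed, or if least squares is replaced by the Gaussian likelihood.

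## 1 Introduction

Regression data often come from several sub-populations whose labels are not recorded. The usual remedy is to fit several regression functions at once, by alternating minimization, EM or variational methods [3, 4, 5]. These methods only find local optima. This is in general unavoidable, since fitting two linear functions is NP-hard even without noise [6].

Bach [1] showed that a *single* isotonic function can be fitted globally with a non-convex loss. In his experiments the data are drawn from two curves, and a robust loss recovers one of them by treating the other as outliers. This leads to a natural question: when the data follow several isotonic curves, can all of them be fitted globally? We therefore consider the problem

$$J_K=\min_{x^1,\dots,x^K\in I^n} J(x^1,\dots,x^K),\qquad J=\sum_{r=1}^K H(x^r)+\sum_{j=1}^m\ \min_{1\le r\le K}\ell_j\big(x^r_{i(j)}\big). \tag{1}$$

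Here $I$ is a compact interval, and a *curve* $x\in I^n$ gives a value to each of $n$ *sites*. Observation $j$ is made at site $i(j)$ and has loss $\ell_j$, for example $\ell_j(t)=(t-y_j)^2$. The function $H$ is a submodular penalty. In the main example it is the indicator of the isotonic constraints $x_i\ge x_{i'}$, $(i,i')\in E$, where $E$ is a directed acyclic graph.

The results of [1] do not apply to $J$, which is not submodular. Indeed, a submodular function that is invariant under permutations of the curves always has a minimizer in which all curves coincide.

Some special cases of (1) are known to be tractable. With one site, it is one-dimensional $K$-means, which has a Monge structure [7, 8]. With the 0–1 loss, it asks for a largest union of $K$ antichains [9], which is a minimum-cost flow problem [10, 11]. With $K=1$, minimizing out the continuous variables to obtain a discrete submodular function is used in [1, Section 5], and by Han, Gómez and Pang [12] for exact outlier removal. Several ordered surfaces can also be found by a minimum cut when each has its own data term [13], so that nothing has to be assigned. To our knowledge, no polynomial-time algorithm was known for least squares on a general partial order, even with $K=2$.

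Our contributions are the following:

- In Section 3, we construct a submodular function of the labels whose minimum is $J_K$. This gives an exact polynomial-time algorithm for least squares, with or without outliers, and with no discretization.
- In Section 4, we show that the relaxation of [1] on a space of measures extends to a tight relaxation of (1) for all unimodal losses. After discretization, all $K$ isotonic curves are obtained from one minimum-cost flow, in almost linear time when the dimension is fixed.
- In Section 5, we show that submodularity is necessary unless P = NP, and that maximum likelihood for a mixture of two isotonic regressions is NP-hard.

## 2 Submodular Penalties and Unimodal Losses

**Definitions.** The penalty $H:I^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$. Until Section 5 it is also *submodular*:
$$H(x)+H(x')\ge H(x\wedge x')+H(x\vee x'),$$
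where $\wedge$ and $\vee$ are the component-wise minimum and maximum.

Each loss $\ell_j:I\to\mathbb R_+$ is lower semicontinuous and *unimodal*: it vanishes at some $y_j\in I$, is non-increasing to the left of $y_j$, and is non-decreasing to the right. Its sublevel sets are thus closed intervals.

**Examples.** The penalty may be any sum of indicators of isotonic or Lipschitz constraints, convex functions of differences $x_i-x_{i'}$, and quadratic forms with non-positive off-diagonal coefficients. The square, absolute and Student losses used in [1] are unimodal, and so are their truncations.

**Classical results.** We use three facts.

(a) Minimizing a submodular function over some of its variables gives a submodular function of the others [14].

(b) If $W$ is a submodular set function, its Lovász extension $\widehat W(\rho)=\int_0^1W(\{\rho\ge t\})\,dt$ is convex on the unit cube [15].

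(c) A real-valued submodular function on a product of finite chains can be minimized exactly with a number of evaluations, additions, subtractions and comparisons that is polynomial in the total length of the chains. See [16] for set functions and [17] for the reduction to them.

**Sorting.** Replacing $(x^r,x^s)$ by $(x^r\vee x^s,x^r\wedge x^s)$ keeps the multiset of values at every site. It therefore leaves the loss unchanged, and it does not increase the penalty. Applying the comparisons of a sorting network shows that (1) has a minimizer with
$$x^1\ge x^2\ge\dots\ge x^K. \tag{2}$$

## 3 Assignments and Submodularity

### 3.1 One-sided losses

The natural cost of a labelling $z\in\{1,\dots,K\}^m$ fits one curve to each class. We replace it by a larger cost that takes the order (2) into account. If observation $j$ has label $z_j$, then the curves $r\le z_j$ are penalized for passing below $y_j$, and the curves $r\ge z_j$ for passing above it.

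Write $\ell_j=\ell_j^-+\ell_j^+$, where
$$\ell_j^-(t)=\ell_j(\min\{t,y_j\}),\qquad \ell_j^+(t)=\ell_j(\max\{t,y_j\}).$$
The first function is non-increasing and the second is non-decreasing. For $S,T\subset\{1,\dots,m\}$, define
$$W(S,T)=\min_{x\in I^n}\ H(x)+\sum_{j\in S}\ell_j^-(x_{i(j)})+\sum_{j\notin T}\ell_j^+(x_{i(j)}), \tag{3}$$
which is a problem with a single curve. The cost of a labelling is then
$$F(z)=\sum_{r=1}^K W\big(\{z\ge r\},\{z>r\}\big). \tag{4}$$

**Proposition 1.** *The functions $W$ and $F$ are submodular, and the minimum of $F$ on $\{1,\dots,K\}^m$ is $J_K$. If $z$ minimizes $F$, any curves that attain the $K$ terms of (4) form a minimizer of (1).*

**Proof.** The product of a non-decreasing function of one real variable and a non-increasing function of another is submodular. Both $1_{j\in S}\,\ell_j^-(x_{i(j)})$ and $(1-1_{j\in T})\,\ell_j^+(x_{i(j)})$ have this form. The objective in (3) is therefore jointly submodular in $(x,S,T)$, and $W$ is submodular by (a). The maps $z\mapsto\{z\ge r\}$ and $z\mapsto\{z>r\}$ send $\wedge,\vee$ to $\cap,\cup$, so $F$ is submodular too.

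Take any $z$, and let $x^r$ attain the $r$-th term of (4). Observation $j$ contributes
$$\sum_{r\le z_j}\ell_j^-(x^r_{i(j)})+\sum_{r\ge z_j}\ell_j^+(x^r_{i(j)}) \tag{5}$$
to $F(z)$. All terms are non-negative, and the two with $r=z_j$ add up to $\ell_j(x^{z_j}_{i(j)})$. Hence $F(z)\ge J(x^1,\dots,x^K)\ge J_K$.

Conversely, take a minimizer of (1) that satisfies (2). Let $\nu_j$ be the number of curves with $x^r_{i(j)}\ge y_j$. By unimodality, $\min_r\ell_j(x^r_{i(j)})$ is attained at some $z_j\in\{\nu_j,\nu_j+1\}\cap\{1,\dots,K\}$. If $r<z_j$, then $r\le\nu_j$ and $\ell_j^-(x^r_{i(j)})=0$. If $r>z_j$, then $r>\nu_j$ and $\ell_j^+(x^r_{i(j)})=0$. For these curves, (5) is thus equal to $\min_r\ell_j(x^r_{i(j)})$. Using them as candidates in (3) gives $F(z)\le J_K$. ∎

**Outliers.** Suppose that observation $j$ may be discarded at a price $c_j\ge0$, so that its loss in (1) is $\min\{\ell_j,c_j\}$. We can handle this while keeping the untruncated $\ell_j$ in (3). Let the labels range over $\{\frac12,1,\frac32,\dots,K+\frac12\}$, and add to (4) the separable term $\sum_j c_j1_{z_j\notin\mathbb Z}$.

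Proposition 1 still holds. Submodularity is unaffected. For the lower bound, a half-integer label pays at least $c_j$. For the upper bound, a discarded observation receives the label $\nu_j+\frac12$, for which (5) vanishes.

### 3.2 Exact algorithm

When $H$ and the losses are convex, (3) is a convex problem. All the non-convexity of (1) has then been moved into the labels.

**Proposition 2.** *Let $H$ be submodular and equal to a convex quadratic function plus the indicator of a polyhedron. Let each loss be $(t-y_j)^2$ or $|t-y_j|$, possibly truncated, and let all data be rational. Then a global minimizer of (1) can be computed exactly, in time polynomial in $K$ and the size of the input. In particular, this holds for isotonic least squares on any directed acyclic graph.*

**Proof.** With one slack variable for each one-sided loss, (3) is a convex quadratic program. It can be solved exactly in polynomial time [18]. We can thus evaluate $F$, minimize it by (c), and recover the curves by Proposition 1. The minimization only performs polynomially many additions and subtractions on rationals of polynomial size, so all numbers keep polynomial size. ∎

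For isotonic constraints alone, each evaluation of $F$ consists of $K$ ordinary isotonic regressions with separable convex losses.

### 3.3 Convexity in the labels

The labels can also be treated as real numbers. For $\kappa\ge1$ and $z\in[1,\kappa]^m$, let
$$f(z,\kappa)=\int_0^\kappa W\big(\{z\ge t\},\{z\ge t+1\}\big)\,dt.$$
When $z$ is integral, $f(z,K)=F(z)$.

**Proposition 3.** *The function $f$ is jointly convex, and $\min_{z\in[1,K]^m}f(z,K)=J_K$. Consequently:*

*(i) the sequence $K\mapsto J_K$ is convex;*

*(ii) a labelling $z$ minimizes $F$ if no feasible labelling $z+1_A$ or $z-1_A$, with $A\subset\{1,\dots,m\}$, has a smaller value.*

**Proof.** We have $f(z,\kappa)=\kappa\,\widehat W\big(z/\kappa,(z-1)/\kappa\big)$. This is the perspective of a convex function composed with an affine map, so it is convex.

Let $u$ be uniform on $[0,1)$. For integer $r$ we have $\{\lfloor z+u\rfloor\ge r\}=\{z\ge r-u\}$, and $r\le\lfloor\kappa+u\rfloor$ if and only if $r-u\le\kappa$. Therefore
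$$f(z,\kappa)=\mathbb E\, f\big(\lfloor z+u\rfloor,\lfloor\kappa+u\rfloor\big). \tag{6}$$
Hence the minimum of $f(\cdot,K)$ is attained at an integer point and equals $J_K$. Statement (i) follows because partial minimization preserves convexity.

For (ii), suppose that $F(z')<F(z)$. Choose $\delta\in(0,1)$ with $\delta\|z'-z\|_\infty<\frac12$. The point $z+\delta(z'-z)$ has value less than $F(z)$, and all its roundings have the form $z+1_A$ or $z-1_A$. By (6), one of them improves on $z$. ∎

Thus $F$ is $L^\natural$-convex in the sense of [19]. Local search that moves a set of observations one curve up, or one curve down, has no spurious minima. Statement (i), which extends results of [8, 9], says that additional curves have diminishing returns.

## 4 Discretization Algorithms for Non-convex Losses

For a loss such as Student's, (3) is itself non-convex. We now work with the curves instead of the labels. This covers all unimodal losses, and it leads to faster algorithms at moderate precision.

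### 4.1 Extension to measures of mass $K$

Let $H$ be a continuous submodular function plus the indicator of isotonic constraints. For positive measures $\mu_1,\dots,\mu_n$ of mass $K$ on $I$, define
$$q_i(t)=\sup\{a\in I:\mu_i([a,+\infty))\ge t\},\qquad h(\mu)=\int_0^KH(q(t))\,dt.$$
Up to normalization, $h$ is the extension of [1, 2]. It is convex, and it is finite exactly when $\mu_i$ stochastically dominates $\mu_{i'}$ for all $(i,i')\in E$. We consider the convex problem
$$\min_\mu\ h(\mu)+\sum_{j=1}^m\int_0^\infty\Big(1-\mu_{i(j)}(\{\ell_j\le s\})\Big)_+ds. \tag{7}$$

**Proposition 4.** *The value of (7) is $J_K$. If $\mu$ is optimal, then for almost all $u\in(0,1)$ the curves $x^r=q(r-u)$, $r=1,\dots,K$, minimize (1).*

**Proof.** Let $u$ be uniform on $(0,1)$, and let $A\subset I$ be an interval. Since $q_i$ is monotone, $\{t\in(0,K]:q_i(t)\in A\}$ is an interval, and its length is $\mu_i(A)$. It contains none of the points $r-u$ with probability $(1-\mu_i(A))_+$. Moreover,
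$$\min_r\ell_j(x^r_{i(j)})=\int_0^\infty 1\big[\text{no }x^r_{i(j)}\text{ lies in }\{\ell_j\le s\}\big]\,ds.$$
The objective of (7) is therefore $\mathbb E\,J(q(1-u),\dots,q(K-u))\ge J_K$. Equality holds for $\mu_i=\sum_r\delta_{x_i^r}$, where the $x^r$ are optimal and satisfy (2). ∎

With one site, this decomposition into sublevel intervals is a known device for facility location on a line (see, e.g., [20]). The quantile rounding makes it work at all sites simultaneously.

### 4.2 Reduction to a single flow problem

In the rest of Section 4, $H$ is the indicator of isotonic constraints. We write $i\succeq i'$ if $i=i'$ or if $E$ contains a path from $i$ to $i'$.

Suppose first that the losses take finitely many values. Each is then a positive combination of functions $1_{t\notin[a_p,b_p]}$ with nested intervals. We call each such interval a *target* $p$, with site $i(p)$ and weight $w_p$. Since the intervals of one observation are nested, $J$ is the total weight of the targets missed by all $K$ curves.

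Define a strict partial order on targets by
$$p\prec p'\iff i(p)\succeq i(p')\ \text{ and }\ b_p<a_{p'}.$$
Let $G$ be a directed acyclic graph that contains an arc $p^-\to p^+$ for each target, and has a path from $p^+$ to $p'^-$ exactly when $p\prec p'$. We denote its number of nodes and arcs by $|G|$. The discrete counterpart of (7) is
$$\min_\pi\ \sum_p w_p\big(1-\pi(p^+)+\pi(p^-)\big)_+, \tag{8}$$
where $\pi$ maps the nodes of $G$ to $\{0,\dots,K\}$ and is non-decreasing along arcs. This is a weighted form of the flow formulation for unions of antichains [10, 11].

**Proposition 5.** *The value of (8) is $J_K$. If the weights are integers bounded by a polynomial in $|G|$, optimal curves are found with high probability in time $|G|^{1+o(1)}$, in the implicit form (9).*

**Proof.** No isotonic curve hits two targets $p\prec p'$. Conversely, if $A$ is an antichain, the curve
$$x_i=\max\{a_p:\ p\in A,\ i\succeq i(p)\},\qquad\text{with }\max\emptyset=\min I, \tag{9}$$
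is isotonic and hits all targets in $A$. So $J_K$ is the least weight left uncovered by $K$ antichains.

Given $\pi$, the sets $A_r=\{p:r-1=\pi(p^-)<\pi(p^+)\}$, $r=1,\dots,K$, are antichains, and the weight they leave uncovered is the objective of (8). Given $K$ antichains, let $\pi(v)$ be the largest number of arcs of covered targets on a path ending at $v$. The targets on a path form a chain, so $\pi\le K$. Every covered target has $\pi(p^+)\ge\pi(p^-)+1$. This proves the first claim.

We may assume that $K$ is at most the number of targets. The linear relaxation of (8) is the dual of a minimum-cost circulation problem with $O(|G|)$ arcs, costs in $\{-1,0,K\}$, and capacities equal to some $w_p$ or infinite. The infinite ones can be lowered to $\sum_pw_p$. An optimal integer $\pi$ is given by shortest-path distances in the residual graph of an optimal circulation. For polynomially bounded integer data, minimum-cost flows and shortest paths with negative lengths both take time $|G|^{1+o(1)}$ with high probability [21]. ∎

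**Naive discretization.** If the curves are restricted to $k$ values, indexed by $1,\dots,k$, we can build $G$ on the nodes $(i,a)$. The arcs are $(i,a)\to(i,a+1)$ and, for $(i,i')\in E$, $(i,a)\to(i',a)$. Each target is attached by $(i(p),a_p)\to p^-$ and, if $b_p<k$, by $p^+\to(i(p),b_p+1)$. Then $|G|=O((n+|E|+m)k)$. This is the size of the network used in [1] for one curve, and it does not depend on $K$.

### 4.3 Improved discretization in fixed dimension

A smaller network is obtained by discretizing the values of the losses instead of their arguments.

**Proposition 6.** *Let the sites be $n\le m$ points of $\mathbb R^d$, ordered component-wise, with $d$ fixed. Assume that the losses are at most $1$ and that their sublevel intervals can be computed in constant time. For any $K$ and any $\varepsilon,\delta\in(0,1)$, curves of the form (9) with*
$$J\le(1+\varepsilon)J_K+\delta$$
*are found with high probability in time $(m/\varepsilon)^{1+o(1)}\log(2/\delta)$.*

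**Proof.** For $M$ targets, $\prec$ is a dominance relation in $d+1$ coordinates. A range tree writes it as a union of complete bipartite graphs with $O(M\log^{d+1}M)$ vertices in total. As in [22], we replace each of these graphs by a star through a new node. This builds $G$ in time $M^{1+o(1)}$.

We first estimate $J_K$. Call $s$ *feasible* if $K$ curves can hit all $m$ targets $\{\ell_j\le s\}$. This holds if and only if no chain has more than $K$ targets. A longest-path computation in $G$ decides this and provides the antichains. We test $s=1,\frac12,\frac14,\dots$ in turn. If some $s\le\delta/m$ is feasible, the corresponding curves have $J\le\delta$. Otherwise we find a feasible $s$ such that $s/2$ is not, and then $s/2<J_K\le ms$.

Let $\gamma=\varepsilon/3$ and $\lambda=\gamma s/m$. Set $t_0=\lambda$ and $t_{l+1}=\lambda\lceil(1+\gamma)t_l/\lambda\rceil$, stopping at the first $t_L>ms$. Then $L=O(\varepsilon^{-1}\log(2m/\varepsilon))$. Let $\tilde\ell_j(t)$ be the largest $t_l$ strictly below $\ell_j(t)$, or $0$ if there is none. These rounded losses give $m(L+1)$ targets, whose weights divided by $\lambda$ are integers of size $O(m/\varepsilon)$. We solve the rounded problem by Proposition 5.

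Since $\tilde\ell_j\le\ell_j$, its optimal value is at most $J_K<t_L$. Wherever $\tilde\ell_j<t_L$, we have $\ell_j\le(1+\gamma)\tilde\ell_j+\lambda$. The curves obtained thus satisfy
$$J\le(1+\gamma)J_K+\gamma s\le(1+\varepsilon)J_K.\qquad∎$$

## 5 Limits of Tractability

We now show that neither the assumption on $H$ nor the minimum over components can be dropped. The proofs of Propositions 7 and 8 are in Appendix A.

**Other shape constraints.** Fix a lower semicontinuous function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Let $\mathcal P(\varphi)$ be problem (1) with the square loss, where $H$ is the indicator of isotonic constraints plus a sum of copies of $\varphi$, applied to tuples of sites given in the input.

**Proposition 7.** *Assume that $\varphi(u)+\varphi(v)<\varphi(u\wedge v)+\varphi(u\vee v)$ for some rational $u,v$. Then, for $K=2$, finding curves whose objective is within $1$ of the optimum of $\mathcal P(\varphi)$ is NP-hard.*

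Suppose that $\varphi$ is a convex quadratic function plus the indicator of a polyhedron, with rational coefficients. Rational points are dense in this polyhedron, and $\varphi$ is continuous on it. Any failure of submodularity therefore has a rational witness. Propositions 2 and 7 then give a dichotomy: *$\mathcal P(\varphi)$ is solvable in polynomial time for all $K$ if $\varphi$ is submodular, and is NP-hard for $K=2$ otherwise.*

The hard cases include the constraint $x_1-2x_2+x_3\ge0$ and the penalty $(x_1-2x_2+x_3)^2$, on arbitrary triples of sites. Both give convex problems when $K=1$.

**Maximum likelihood.** Problem (1) with the square loss is the small-variance limit of maximum likelihood in a Gaussian mixture. The likelihood itself is harder to optimize.

**Proposition 8.** *Given a directed acyclic graph and rational observations, it is NP-hard to find two isotonic curves that maximize*
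$$\sum_{j=1}^m\log\Big(\tfrac12e^{-(y_j-x^1_{i(j)})^2/2}+\tfrac12e^{-(y_j-x^2_{i(j)})^2/2}\Big)$$
*up to an additive error of $1$.*

The curves can still be sorted in this case. What changes is that an observation lying outside both curves attracts both of them. This creates a cross derivative of the wrong sign, which the reduction amplifies.

## 6 Conclusion

We have shown that mixtures of isotonic regressions can be fitted globally, for any partial order and any number of components. The solution is exact for least squares and arbitrarily accurate for general unimodal losses. The argument orders the curves and charges each of them with one-sided losses, which makes the assignment problem submodular.

Several questions remain: (a) our exact algorithm calls a general submodular minimization routine, and a dedicated one should be much faster; (b) sorting requires a common penalty, so we do not cover components with different constraints, such as an increasing and a decreasing one; (c) the complexity of maximum likelihood on a chain, with $K$ part of the input, is not settled by Proposition 8; (d) like $K$-means, criterion (1) is biased when the components overlap, and the statistical behavior of its global minimizer remains to be studied.

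## A Proofs of the Hardness Results

### A.1 A common reduction from maximum cut

The *state* of a site is the pair of values that the two curves take there. States range over a compact set $P$.

A *gadget* is a fixed collection of sites, observations, constraints and penalties, attached to two *terminal* sites. Let $\Gamma(s,s')$ be its minimal cost when the terminals have states $s$ and $s'$. By compactness, $\Gamma$ is lower semicontinuous and bounded below.

In both proofs we construct:

- a finite list of observations whose cost $A$ at one site is continuous and has exactly two minimizers $s^-,s^+$ in $P$;
- a gadget such that
$$\alpha:=\Gamma(s^+,s^-)=\Gamma(s^-,s^+)\ <\ \beta:=\Gamma(s^+,s^+)=\Gamma(s^-,s^-)<+\infty. \tag{10}$$

We first show that this suffices. Let $\zeta=(\beta-\alpha)/100$. Choose disjoint open rational boxes $U^\pm$ around $s^\pm$ such that, on each of their four products, $\Gamma$ is at least the corresponding value in (10) minus $\zeta$. Outside $U^-\cup U^+$ we have $A\ge\min A+c$ for some $c>0$. Fix an integer $R$ with $Rc>\beta-\min\Gamma+1$.

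Given a graph with $M\ge1/\zeta$ edges, create one site per vertex, carrying $RM$ copies of the list, and one gadget per edge. Subtract the constant $RM\min A$ from the cost of each vertex. If $M^*$ is the size of a maximum cut, the optimal cost is at most $\beta M-(\beta-\alpha)M^*$.

Consider a solution within $1$ of the optimum. All its vertex states lie in $U^-\cup U^+$, since otherwise its cost would be at least $RMc+M\min\Gamma>\beta M+1$. It therefore defines a cut, of size $M'$ say, and its cost is at least $\beta M-(\beta-\alpha)M'-\zeta M$. Since $M^*\ge M/2$, we get
$$M'\ge M^*-M/50\ge\tfrac{24}{25}M^*.$$
Approximating maximum cut within any constant factor larger than $16/17$ is NP-hard [23].

### A.2 Proof of Proposition 7

Take $I=[-B,B]$, with $B$ an integer larger than $\|u\|_\infty$ and $\|v\|_\infty$, and $P=I^2$. The list consists of the observations $-B$ and $B$. Thus $s^+=(B,-B)$ and $s^-=(-B,B)$.

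**Constants.** Let $\alpha_0=\varphi(u)+\varphi(v)$. By lower semicontinuity, there are $\eta>0$ and a rational $\delta>0$ such that
$$\varphi(x)+\varphi(x')\ge\alpha_0+\eta\quad\text{if }\ \|x-u\vee v\|_\infty\le4\delta\ \text{ and }\ \|x'-u\wedge v\|_\infty\le4\delta. \tag{11}$$
We take $\delta$ small enough that distinct numbers among $\pm B,u_k,v_k$ differ by more than $3\delta$. Fix an integer $N$ with $N\delta^2\ge\alpha_0+\eta-2\min_{I^d}\varphi$.

A site is *pinned at* $\{a,b\}$ if it carries $N$ observations equal to $a$ and $N$ equal to $b$. If $|b-a|>2\delta$ and the loss at this site is less than $N\delta^2$, then one curve is within $\delta$ of $a$ and the other is within $\delta$ of $b$.

**The gadget.** We apply $\varphi$ to new sites $g_1,\dots,g_d$. Let $a_k=\min\{u_k,v_k\}$ and $b_k=\max\{u_k,v_k\}$.

- If $a_k=b_k$, we constrain $g_k$ to lie above a new site pinned at $\{a_k-3\delta,a_k\}$, and below a new site pinned at $\{a_k,a_k+3\delta\}$.
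- If $a_k<b_k$, we pin $g_k$ at $\{a_k,b_k\}$ and add a *link* site pinned at $\{-B,b_k\}$. The link lies below $g_k$. It also lies below the first terminal if $u_k>v_k$, and below the second terminal otherwise.

The resulting constraint graph is acyclic. The equalities in (10) follow by exchanging the two curves.

**Opposite states.** Let the terminals be in states $(s^+,s^-)$. Give the curves the values $u$ and $v$ on $g_1,\dots,g_d$. Give each link the state $(b_k,-B)$ if it lies below the first terminal, and $(-B,b_k)$ otherwise. Fit the remaining pinned sites exactly. All constraints hold and all losses vanish, so $\alpha\le\alpha_0$.

**Equal states.** Let the terminals be in states $(s^+,s^+)$. Lowering all links to $(-B,-B)$ in the previous configuration shows that $\beta<+\infty$.

Suppose that some configuration costs less than $\alpha_0+\eta$. Then every pinned site has loss less than $N\delta^2$. At each link the second curve equals $-B$, so the first is at least $b_k-\delta$. At $g_k$ the first curve is thus the one near $b_k$, and the second is the one near $a_k$. When $a_k=b_k$, both curves are within $4\delta$ of $a_k$ at $g_k$. By (11) the cost is at least $\alpha_0+\eta$, which is a contradiction. Hence $\beta\ge\alpha_0+\eta>\alpha$. ∎

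### A.3 Proof of Proposition 8

After rescaling the data, we may take the variance to be $\tau/2$ for a small constant $\tau\le1$, with $\sqrt{\tau/2}$ rational. Up to an additive constant, $\tau$ times the negative log-likelihood of an observation $y$ is
$$L_y(a,b)=-\tau\log\big(e^{-(a-y)^2/\tau}+e^{-(b-y)^2/\tau}\big).$$
All observations will lie in $[-10,10]$. Sorting the curves and clipping them to this interval preserves the constraints and does not decrease the likelihood. We can thus take $P=\{-10\le a\le b\le10\}$.

As $\tau\to0$, $L_y$ converges uniformly to $\min\{(a-y)^2,(b-y)^2\}$. The convergence holds in $C^2$ on compact sets where $|a-y|\ne|b-y|$. If $\omega\in(0,1)$ is the posterior probability of the first component, then
$$\partial_bL_y=2(1-\omega)(b-y),\qquad \partial_a\partial_bL_y=\tfrac4\tau\,\omega(1-\omega)(a-y)(b-y). \tag{12}$$
We use three kinds of sites. The cost of each is invariant under the reflection $(a,b)\mapsto(-b,-a)$. The following statements hold for all small enough $\tau$, and we fix one such value.

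**Vertex sites.** Let $A=L_{-4}+L_0+L_4$. Its limit has exactly two minimizers, $(-4,2)$ and $(-2,4)$. Near them the convergence is $C^2$ and the limit has a positive definite Hessian. By local strict convexity and symmetry, $A$ has exactly two minimizers: $s^-=(a^-,b^-)$ near $(-4,2)$, and $s^+=(a^+,b^+)=(-b^-,-a^-)$ near $(-2,4)$.

**Central sites.** Let $C=L_{-3}+L_3$. By the same argument, $C$ has a unique minimizer $(-\theta,\theta)$, close to $(-3,3)$. By (12), the equation $\partial_bC=0$ makes $\theta$ a strict convex combination of $-3$ and $3$. Hence $\theta<3$, and (12) gives $\partial_a\partial_bC(-\theta,\theta)>0$. Fix a small closed square $Q$ centered at $(-\theta,\theta)$ on which $C$ is convex and $\partial_a\partial_bC>0$.

**Outer sites.** Let $D=L_{-10}+L_{10}$, whose limit on $P$ is $(a+10)^2+(b-10)^2$. For $a\in[-5,0]$ and $b\le5$, the minimizers of $D$ over the states above $(a,b)$ lie in $[-5,1]\times[9,10]$. On this rectangle $\partial_aD\ge1$. The minimal value is therefore
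$$\psi(a)=\min_{b'\in[9,10]}D(a,b'),$$
and $\psi(a)-a$ is non-decreasing.

**The gadget.** Take a central site with cost $NC$. Add one outer site above both the central site and the first terminal. Add another outer site below both the central site and the second terminal. The constraint graph has three layers, so it is acyclic. Let $\gamma(s,s')$ be the minimal cost of these three sites. The gadget consists of two such copies with the terminals exchanged, so that $\Gamma(s,s')=\gamma(s,s')+\gamma(s',s)$.

The outer sites always have feasible states and their costs are bounded. For a large enough integer $N$, the optimal central state $(a,b)$ thus lies in the interior of $Q$. For $s,s'\in\{s^-,s^+\}$, writing $s=(a_s,b_s)$, we get
$$\gamma(s,s')=\min_{(a,b)\in Q}\ NC(a,b)+\psi(\max\{a,a_s\})+\psi(-\min\{b,b_{s'}\}).$$
On $Q$ we have $a^-<a<a^+$ and $b^-<b<b^+$. Define
$$m_0=\min_Q NC,\qquad m_1=\min_Q\,[NC+\psi(a)],\qquad m_2=\min_Q\,[NC+\psi(a)+\psi(-b)].$$
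Using the reflection, we obtain
$$\gamma(s^+,s^-)=m_0+2\psi(a^+),\quad \gamma(s^-,s^+)=m_2,\quad \gamma(s^-,s^-)=\gamma(s^+,s^+)=m_1+\psi(a^+).$$
So (10) reduces to the inequality $m_0+m_2<2m_1$.

Let $(a_1,b_1)$ attain $m_1$. It lies in the interior of $Q$, so $\partial_bC(a_1,b_1)=0$. Since $\psi$ increases at rate at least $1$, we also have $\partial_aC(a_1,b_1)\le-1/N<0$. Convexity and symmetry give
$$0=C(-b_1,-a_1)-C(a_1,b_1)\ge-(a_1+b_1)\,\partial_aC(a_1,b_1),$$
so $a_1+b_1\le0$. Equality is impossible, because symmetry forces $\partial_aC=-\partial_bC$ on the line $a+b=0$. Hence $a_1+b_1<0$.

Finally, we use $(-b_1,b_1)$ as a candidate for $m_0$ and $(a_1,-a_1)$ as a candidate for $m_2$. Both lie in $Q$, and
$$\begin{aligned}m_0+m_2-2m_1&\le N\big[C(-b_1,b_1)+C(a_1,-a_1)-C(a_1,b_1)-C(-b_1,-a_1)\big]\\&=-N\int_{a_1}^{-b_1}\!\!\int_{b_1}^{-a_1}\partial_a\partial_bC\ db\,da\ <\ 0.\qquad∎\end{aligned}$$
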